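\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\ks}{\kappa_{\mathrm s}}
\newcommand{\kc}{\kappa_{\mathrm c}}

\begin{document}

\title{Statistical and computational thresholds in multiple-set linear canonical analysis of growing rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the operator that defines multiple-set linear canonical analysis (MSLCA) of $K$ Gaussian vectors can be estimated better than by zero, in the regime where its rank $r$, the dimension $p$ and the sample size $n$ satisfy $1\ll r\ll p\ll n$. Two growth rates $\kc\le\ks$ are attached to the cross-correlations. Estimation is possible if $\ks>1$, and possible in polynomial time if $\kc>1$. For a large family of models both conditions are shown to be sharp: every estimator fails if $\ks<1$, and every polynomial of the data of degree at most $r^{1/20}$ fails if $\kc<1$. The two rates coincide for two sets and can differ for every $K\ge3$. In the basic example they are the spectral radii of the correlation graph and of its universal covering tree. Thus MSLCA has a gap between statistical and low-degree thresholds, with exact constants, without sparsity and with a fixed number of sets.
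\end{abstract}

\section{Introduction}

Multiple-set linear canonical analysis (MSLCA) describes the dependence between $K$ random vectors through one operator $T$, whose blocks are their normalized cross-covariances (Kettenring (1971)). Nkiet (2017) raised the question of how the asymptotic theory of two sets extends to $K$ sets, and proved that the empirical operator $\widehat T_n$ is consistent and asymptotically normal in fixed dimension. In high dimension, the central fact of the two-set theory is a phase transition (Bao et al.\ (2019), Bykhovskaya and Gorin (2023)), for which spectral methods are optimal (Du et al.\ (2026)). Yang et al.\ (2026) obtain sharp spectral thresholds for several spiked matrices of fixed rank. Gaps between statistical and computational limits are known when many matrices share a subspace (Zhang and Xia (2018), Lei et al.\ (2024), Agterberg (2026)). These are gaps between rates, and they require the number of matrices to grow. For a single spiked Wigner matrix of growing rank, Sohn and Wein (2025) locate the low-degree threshold at the usual spectral transition. We know of no sharp result for MSLCA of growing rank.

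We show that, in this setting, the single transition of the two-set theory splits into distinct ones. Here is the simplest case. Each of $K\ge3$ sets has dimension $m$ and is correlated with the others through an $r$-dimensional subspace. Each pair of sets has $r$ canonical correlations asymptotic to $\rho$, with canonical bases in random relative position. Put $\lambda=n\rho^2/m$. The thresholds are as follows.
\[
\begin{array}{l|c}
 & \text{critical value of }\lambda\\ \hline
\text{arbitrary estimators} & 1/(K-1)\\[2pt]
\text{polynomial time above, failure of low-degree polynomials below} & 1/(2\sqrt{K-2})
\end{array}
\]
By comparison, the largest empirical canonical coefficient stays at the edge of the noise as long as $\lambda<(K-1)/(4(K-2))$. These three values are distinct as soon as $K\ge4$. So having many sets divides the required sample size by a factor of order $K$ for exhaustive search, of order $\sqrt K$ for our efficient estimator, and only by a bounded factor for the classical analysis. The general result covers unequal dimensions and a much wider class of correlation structures, in which a gap occurs already for $K=3$.

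Section 2 introduces the models and the two growth rates, and gives their properties. Section 3 constructs the two estimators. Section 4 proves the matching lower bounds. The computational lower bound is an unconditional theorem about polynomials. As usual, its extension to all polynomial-time algorithms is a conjecture, plausible when the degree $r^{1/20}$ is much larger than $\log p$. The critical cases and the regime where $p$ is proportional to $n$ are not treated.

\section{Multiple-set canonical analysis of growing rank}

Let $X=(X_1,\dots,X_K)$ be a centered Gaussian vector, with $X_k$ of dimension $p_k$. Put $p=\sum_kp_k$ and $m=\min_kp_k$. As in Section 3.2 of Nkiet (2017), each $X_k$ has identity covariance. The covariance of $X$ is then $I+T$, where $T$ has zero diagonal blocks. The eigenvalues and eigenvectors of $T$ are the canonical coefficients and directions. From an i.i.d.\ sample $X^{(1)},\dots,X^{(n)}$ we form $\widehat V_n=n^{-1}\sum_iX^{(i)}X^{(i)\top}$, its block-diagonal part $\widehat\Phi_n$, and
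\[
\widehat T_n=\widehat\Phi_n^{-1/2}\widehat V_n\widehat\Phi_n^{-1/2}-I .
\]
Throughout, $K$ is fixed and, as $n\to\infty$,
\begin{equation}\label{regime}
p=O(m),\qquad r\to\infty,\qquad r(\log p)^3=o(p),\qquad p=o(n).
\end{equation}
We denote by $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ the operator, Hilbert--Schmidt and trace norms, and put $\langle A,A'\rangle=\tr(A^\top A')$. The positive constants $c,C$ do not depend on $n$.

Let $\Pi_k$ be the projector onto the $k$-th set and write $A_{k\ell}=\Pi_kA\Pi_\ell$. We measure correlations on the scale of the sampling noise:
\[
S_{k\ell}=\sqrt n\,(p_kp_\ell)^{-1/4}\,T_{k\ell},\qquad Y_{k\ell}=\sqrt n\,(p_kp_\ell)^{-1/4}\,(\widehat T_n)_{k\ell}.
\]
A \emph{path} of length $|\omega|=d$ is a sequence $\omega=(k_0,\dots,k_d)$ in $\{1,\dots,K\}$ whose consecutive terms are distinct. It is \emph{closed} if $k_d=k_0$. Its reversal is $\bar\omega$, and $A_\omega=A_{k_0k_1}\cdots A_{k_{d-1}k_d}$.

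\begin{definition}
A deterministic sequence of operators $T$ is \emph{regular} if, for some constant $\beta$ and some fixed integer $h$, we have $\|S\|\le\beta$ and $\operatorname{rank}(\Pi_kS)\le q:=hr$ for all $k$, and if $t_\omega=\lim r^{-1}\tr S_\omega$ exists for every closed path of positive length. Its \emph{statistical} and \emph{computational growth rates} are
\[
\ks=\limsup_{d\to\infty}\Big(\sum_{|\omega|=d}t_{\omega\bar\omega}\Big)^{1/d},\qquad
\kc=\limsup_{d\to\infty}\Big(\sum_{|\omega|=d,\ \omega\text{ closed}}t_\omega^2\Big)^{1/d}.
\]
\end{definition}

Lower bounds will be proved for the following random operators.

\begin{definition}\label{model}
Let $\F$ be the free group on $g\ge0$ generators. A \emph{model} is a fixed nonzero array $b=(b_{k\ell})$ of $h\times h$ matrices with entries in the group algebra $\mathbb R[\F]$, such that $b_{kk}=0$ and $b_{\ell k}=b_{k\ell}^*$. Let $B=(B_{k\ell})$ be obtained from $b$ by substituting independent Haar orthogonal $r\times r$ matrices $O_1,\dots,O_g$ for the generators. Independently, let $A_1,\dots,A_K$ be $p_k\times q$ matrices with independent $N(0,1/p_k)$ entries, conditioned on
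\[
\mathcal E=\big\{\|A_k^\top A_k-I\|\le(r/p)^{1/4}\text{ for all }k\big\}.
\]
The operator $T$ of the model is given by $S_{k\ell}=A_kB_{k\ell}A_\ell^\top$.
\end{definition}

Before conditioning, $P(\mathcal E^c)\le Ce^{-c\sqrt p}$. On $\mathcal E$ we have $\|T\|\le C\sqrt{p/n}\to0$, so $I+T$ is a covariance. By asymptotic freeness (Collins and \'Sniady (2006)), $r^{-1}\tr S_\omega$ converges in probability to $t_\omega=\varphi(b_\omega)$, where $\varphi$ is the sum over the diagonal of the coefficients of the identity of $\F$. This defines $\ks$ and $\kc$ for a model. The statistician knows $b$, but neither the $A_k$ nor the $O_i$.

\begin{definition}
The \emph{correlation} of a matrix-valued estimator $f$ is
\[
\Corr(f)=\frac{\E\langle f,T\rangle}{(\E\|f\|_2^2\;\E\|T\|_2^2)^{1/2}},
\]
where the expectation includes $T$ when it is random. We say that $f$ \emph{weakly recovers} $T$ if $\liminf\Corr(f)>0$.
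\end{definition}

The best scalar multiple of $f$ has relative mean squared error $1-\Corr(f)^2$. Weak recovery therefore means doing better than the zero estimator.

For two symmetric block matrices $B,B'$ with $q\times q$ blocks and zero diagonal blocks, let $\cK(B,B')$ be the self-adjoint operator
\begin{equation}\label{Kop}
(\xi_k)_{k\le K}\longmapsto\Big(\sum_\ell B_{k\ell}\,\xi_\ell\,B'_{\ell k}\Big)_{k\le K}
\end{equation}
on block-diagonal matrices. Its matrix is $(B_{k\ell}\otimes B'_{k\ell})$, and
\begin{equation}\label{Kmom}
\langle I,\cK(B,B)^dI\rangle=\sum_{|\omega|=d}\|B_\omega\|_2^2,\qquad
\tr\cK(B,B')^d=\sum_{|\omega|=d,\ \omega\text{ closed}}\tr B_\omega\,\tr B'_\omega .
\end{equation}
Thus $\ks$ compares the correlation structure with itself, whereas $\kc$ compares it with an independent copy.

\begin{theorem}\label{rates}
Let $b$ be a model.

(i) Consider the operator (\ref{Kop}) with $B=B'=b$. Its norm is $\ks$ when the entries of the $\xi_k$ lie in $\ell^2(\F)$. Its norm is $\kc$ when they lie in $\ell^2(\F\times\F)$, left multiplication acting on the first coordinate and right multiplication on the second. Moreover $\kc\le\ks$.

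(ii) Let $h=1$ and $b_{k\ell}=\sqrt{\lambda_{k\ell}}\,u_{k\ell}$, with a separate generator $u_{k\ell}=u_{\ell k}^{-1}$ for each pair. Then $\ks$ is the spectral radius of the graph with weights $\lambda_{k\ell}$, and $\kc$ is that of its universal cover. If $K\ge3$ and all weights equal $\lambda$, then $\ks=(K-1)\lambda$ and $\kc=2\sqrt{K-2}\,\lambda$.

(iii) We have $\kc=\ks$ if $K=2$ or $g=0$. For every $K\ge3$ there are models with $\kc<\ks$.
\end{theorem}

\begin{proof}
(i) Call the operator $\cK$. On the first space, $\langle1,\cK^d1\rangle=\sum_{|\omega|=d}t_{\omega\bar\omega}$. Hence $\ks\le\|\cK\|$ and, by the spectral theorem, $\|\cK^d1\|_2\le C\ks^d$. Since $\cK$ preserves positivity, a bounded self-adjoint $\xi$ satisfies $\pm\cK^d\xi\preceq\|\xi\|\cK^d1$, so that $\|\cK^d\xi\|_2\le C\|\xi\|\ks^d$. Such $\xi$ have dense complex span, and therefore $\|\cK\|=\ks$. On the second space, the sums $\sum t_\omega^2$ are the moments of $\cK$ for the canonical trace, which is faithful. Finally, $t_\omega^2\le h\,t_{\omega\bar\omega}$ by the Cauchy--Schwarz inequality.

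(ii) Here $t_{\omega\bar\omega}$ is the product of the weights along $\omega$. The number $t_\omega^2$ equals this product if $\omega$ lifts to a closed path of the universal cover, and is zero otherwise. The $(K-1)$-regular tree has spectral radius $2\sqrt{K-2}$ (Kesten (1959)).

(iii) If $g=0$ the two spaces in (i) coincide. If $K=2$ both rates equal $\|b_{12}\|^2$. By (ii), it remains to give an example with $K=3$.

Take $h=4$ and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_4)$, with distinct $\theta_i\in(0,\pi/2)$, and put $s_i=\sin\theta_i$. Let $e=(u_{ij})$ have zero diagonal and a separate generator $u_{ij}=u_{ji}^{-1}$ for each pair. Set
\[
b_{12}=(\cos\Theta)^{1/2},\qquad b_{13}=(\sin\Theta)^{1/2}+\varepsilon e,\qquad b_{23}=0 .
\]
On either space, $\|\cK\|^2$ is the top of the spectrum of $\xi\mapsto b_{12}^2\xi b_{12}^2+b_{13}^2\xi b_{13}^2$. At $\varepsilon=0$ this map multiplies $\xi_{ij}$ by $\cos(\theta_i-\theta_j)$. So $1$ is an isolated eigenvalue, whose eigenspace consists of the diagonal $\xi$. The term of order $\varepsilon$ sends diagonal matrices to off-diagonal ones. Second-order perturbation theory gives $\|\cK\|^2=1+\varepsilon^2\max\operatorname{sp}(H)+O(\varepsilon^3)$, where
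\[
(H\xi)_i=v_i\xi_i+\sum_{j\ne i}w_{ij}\,u_{ij}\xi_ju_{ji},\qquad
w_{ij}=(\sqrt{s_i}+\sqrt{s_j})^2\Big(1+\frac{2s_is_j}{1-\cos(\theta_i-\theta_j)}\Big)>0,
\]
and the $v_i$ are real numbers, the same for both spaces.

Let $\mu$ and $\psi>0$ be the top eigenvalue and eigenvector of the $4\times4$ matrix with entries $v_i$ and $w_{ij}$. On the first space, scalar $\xi_i$ show that $\max\operatorname{sp}(H)\ge\mu$. On the second, $H$ is a direct sum of copies of the lift of this matrix to the $3$-regular tree. There
\[
\langle f,(\mu-H)f\rangle=\sum_{\text{edges }xy}w_{xy}\psi_x\psi_y\,(f_x/\psi_x-f_y/\psi_y)^2\ge c\|f\|^2,
\]
because the Laplacian of this tree is at least $3-2\sqrt2$. Hence $\kc<\ks$ for small $\varepsilon>0$.
\end{proof}

\begin{remark}
The difference between the norms of $\sum_iO_i\otimes O_i$ and $\sum_iO_i\otimes O_i'$ is familiar in operator algebra theory; see Haagerup and Thorbj\o rnsen (2005). We show below that these two norms are the two thresholds of an estimation problem.
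\end{remark}

\section{Estimation above the thresholds}

In this section $T$ is a regular deterministic sequence. It suffices to find statistics $\widehat S$ such that
\begin{equation}\label{goal}
\|\widehat S\|_2\le C\sqrt r\qquad\text{and}\qquad\liminf r^{-1}\E\langle\widehat S,S\rangle>0 ,
\end{equation}
for then the matrix with blocks $(p_kp_\ell)^{-1/4}\widehat S_{k\ell}$ weakly recovers $T$. The results also apply to every model, by passing to almost surely regular subsequences and using Fatou's lemma.

\subsection{Gaussian approximation and Wick polynomials}

Let $W$ be symmetric, with zero diagonal blocks and independent $N(0,(p_kp_\ell)^{-1/2})$ entries in the blocks $k<\ell$. Its norm has bounded moments, and is bounded outside an event of probability $e^{-cp}$.

\begin{lemma}\label{couple}
There is a coupling such that $\|Y-S-W\|\to0$ in probability.
\end{lemma}

\begin{proof}
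By Bartlett's decomposition, $\widehat V_n=(I+T)^{1/2}(I+E)(I+E)^\top(I+T)^{1/2}$. Here $E$ is lower triangular, has independent $N(0,1/n)$ entries below the diagonal, and satisfies $\|E\|=O_P(\sqrt{p/n})$. Since $\|T\|=O(\sqrt{p/n})$, the matrix $\widehat T_n$ differs from the off-diagonal blocks of $T+E+E^\top$ by $O_P(p/n)$ in operator norm. After rescaling, the error is $O_P(\sqrt{p/n})$.
\end{proof}

For a path $\omega$ of length $d\ge1$, define $H_\omega(y)=\E(y+\mathrm iW)_\omega$. The entries of $H_\omega(W)$ are the Wick-ordered entries of $W_\omega$, and belong to the $d$-th Wiener chaos. For fixed $d$, $H_\omega(y)$ can be computed in polynomial time. Directly from the definition,
\begin{equation}\label{wick}
\begin{gathered}
\E H_\omega(S+W)=S_\omega,\qquad \|H_\omega(y)\|\le C(1+\|y\|)^d,\\
N\big(H_\omega(y)-H_\omega(y')\big)\le C(1+\|y\|+\|y'\|)^dN(y-y'),
\end{gathered}
\end{equation}
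where $N$ is $\|\cdot\|$ or $\|\cdot\|_2$. Part (ii) of the next lemma is a matrix form of the inequality of Haagerup (1979). Its proof uses the moment comparison idea of Haagerup and Thorbj\o rnsen (1999).

\begin{lemma}\label{wicklem}
Fix $d\ge1$.

(i) For paths $\omega=(k_0,\dots,k_d)$ and $\omega'$ of length $d$, and deterministic $Z$, we have in operator norm
\[
\E\big[H_\omega(W)^\top ZH_{\omega'}(W)\big]=\mathbf 1_{\omega=\omega'}\frac{\tr Z_{k_0k_0}}{\sqrt{p_{k_0}p_{k_d}}}\,\Pi_{k_d}+O(\|Z\|/p).
\]

(ii) Let $a_\omega=a_{\bar\omega}$ be fixed real numbers and $|a|^2=\sum_{|\omega|=d}a_\omega^2$. With probability tending to one, $\|\sum_{|\omega|=d}a_\omega H_\omega(W)\|\le C_0(d+2)|a|$, where $C_0$ depends neither on $d$ nor on $a$.
\end{lemma}

\begin{proof}
The expectation of a product of Wick products is a sum over \emph{gluings}. A gluing pairs the letters $W$, with no pair inside a single Wick product, and identifies the indices of each pair in one of the two possible ways.

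(i) Each of the $d$ pairs contributes $O(1/p)$. Each closed loop of indices contributes $O(p)$, times $\|Z\|$ if it passes through $Z$. There are $2d-1$ interior junctions between letters, and only the one holding $Z$ can form a loop by itself. So there are at most $d$ closed loops. Equality forces the two letters next to $Z$ to be paired, then the next two, and so on. This gluing gives the main term.

(ii) Write $f=\sum a_\omega H_\omega(W)$ and expand $\E\tr f^{2j}$. A gluing $\sigma$ partitions the $2jd$ indices into classes $v$, of sizes $d_v$. If class $v$ lies in block $k(v)$, summation over the indices gives $\prod_vp_{k(v)}^{1-d_v/2}$. A class of size one can occur only at one of the $2j$ junctions between Wick products. This weight is therefore at most $(p/m)^j\prod_vm^{1-d_v/2}$.

For fixed $\sigma$, the block label of each pair of letters occurs in exactly two of the factors $a_{\omega_1},\dots,a_{\omega_{2j}}$. By repeated use of the Cauchy--Schwarz inequality, the sum of $\prod_i|a_{\omega_i}|$ over all labels is at most $|a|^{2j}$. Hence
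\[
\E\tr f^{2j}\le(p/m)^j|a|^{2j}\sum_\sigma\prod_vm^{1-d_v/2}=(p/m)^j|a|^{2j}\,\E\tr\mathsf H^{2j},
\]
where $\mathsf H=\E[(\Gamma+\mathrm i\Gamma')^d\mid\Gamma]$ and $\Gamma,\Gamma'$ are independent $m\times m$ GOE matrices with off-diagonal variance $1/m$.

Now $\mathsf H$ is a monic polynomial of degree $d$ in $\Gamma$, whose coefficients are fixed polynomials in $1/m$ and in the $m^{-1}\tr\Gamma^i$. These coefficients converge. The limiting polynomials, for different $d$, are orthogonal for the semicircle law because distinct chaoses are orthogonal. They are thus the Chebyshev polynomials, bounded by $d+1$ on $[-2,2]$. By Gaussian concentration, $\|\mathsf H\|\le d+2$ outside an event of probability $e^{-cm}$, and always $\|\mathsf H\|\le C(1+\|\Gamma\|)^d$. For $j=\lceil\log p\rceil$ and large $p$ this gives $\E\tr\mathsf H^{2j}\le2p(d+2)^{2j}$. Markov's inequality concludes, with $C_0=e\sup\sqrt{p/m}$.
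\end{proof}

We also need a bound with matrix coefficients. Let $G=\sum_ig_iG_i$ be a symmetric $N\times N$ matrix, with independent standard Gaussian $g_i$. Let $\sigma^2=\|\E G^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $G$. Bandeira et al.\ (2023) prove that, for any deterministic symmetric $G_0$,
\[
\E\|G_0+G\|\le\|G_0\otimes1+L+L^*\|+C(\sigma v)^{1/2}(\log N)^{3/4},
\]
where $L=\sum_iG_i\otimes l_i$ and the $l_i$ are free creation operators, so that $l_i^*l_j=\delta_{ij}$. For $Z\succ0$, expanding $(Z^{-1}-L)^*Z(Z^{-1}-L)\succeq0$ gives $L+L^*\preceq Z^{-1}+\E[GZG]$, as in Lehner (1999). Appending a zero row and column and adding a large multiple of the identity, we obtain
\begin{equation}\label{lehner}
\E\,\lambda_{\max}\big(G-Z^{-1}-\E[GZG]\big)_+\le C(\sigma v)^{1/2}(\log N)^{3/4}.
\end{equation}

\subsection{An estimator that reaches the statistical threshold}

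Let $M=\operatorname{diag}(M_1,\dots,M_K)$, with $M_k$ of size $p_k\times q$. Let $B'$ be symmetric, with $q\times q$ blocks and zero diagonal blocks. Define
\[
J_y(M,B')=\langle y,MB'M^\top\rangle-\|M\|_2^2-\sum_{k\ne\ell}\sqrt{p_\ell/p_k}\;\|M_kB'_{k\ell}\|_2^2 ,
\]
and let $J_y^*\ge0$ be its maximum over $\|M\|\le1$ and $\|B'\|\le\beta$. We take $\widehat S=MB'M^\top$ at a measurably chosen maximizer of $J_Y$. This estimator uses only the bounds $q$ and $\beta$.

\begin{theorem}\label{statup}
If $\ks>1$, then $\widehat S$ satisfies (\ref{goal}), so that $T$ is weakly recovered.
\end{theorem}

\begin{proof}
The norm bound is clear. Since $J$ is affine in $y$,
\[
\langle\widehat S,S\rangle\ge J^*_{S+W}-J^*_W-Cr\|Y-S-W\| .
\]
Also $|\langle\widehat S,S\rangle|\le Cr$ and $J_y^*\le Cr\|y\|$. By Lemma \ref{couple}, it suffices to show that $\E J_W^*=o(r)$ and $\E J^*_{S+W}\ge cr$.

\emph{Step 1: pure noise.} For fixed $B'$, the function $J_W(\cdot,B')$ is the quadratic form of $G-I-\E G^2$, where $G=(W_{k\ell}\otimes B'_{k\ell})$. Here $\sigma\le C$, $v^2\le Cr/p$ and $\|M\|_2^2\le Kq$. By (\ref{lehner}) and (\ref{regime}), $\E\max_MJ_W(M,B')=o(r)$ uniformly in $B'$. This maximum is a $C\sqrt{r/p}$-Lipschitz function of standard Gaussian variables. It therefore exceeds its mean by $\varepsilon r$ with probability at most $e^{-c\varepsilon^2rp}$. It is also $Cr(1+\|W\|)$-Lipschitz in $B'$ for the operator norm, and the set of $B'$ has an $\varepsilon$-net of size $e^{C_\varepsilon r^2}$. As $r=o(p)$, a union bound gives $\E J_W^*=o(r)$.

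\emph{Step 2: choice of a test point.} Write $S=UBU^\top$, where $U$ is block-diagonal with $p_k\times q$ isometric blocks, and let $\cK=\cK(B,B)$. By (\ref{Kmom}), the spectral measure of $\cK$ at the vector $I/\sqrt r$ converges to a measure $\nu$ whose support has maximal modulus $\ks$. Since $\ks^2>\ks$, there is a real polynomial $P$ with $\int P^2d\nu=1$ such that $\kappa=\int xP(x)^2d\nu$ satisfies $\kappa^2>\ks$. Choose $t$ with
\[
t\kappa>1>t^2\ks ;
\]
in particular $|t|<1$. The matrix $\xi=P(\cK)I$ has bounded operator norm, $\|\xi\|_2^2/r\to1$ and $\langle\xi,\cK\xi\rangle/r\to\kappa$. Put $M^{(0)}=U\xi$, $a_0=\|\xi\|_2^2$ and, for $j\ge1$,
\[
M^{(j)}=\sum_{|\omega|=j}H_\omega(W)\,U\xi B_\omega^\top,\qquad
a_j=\sum_{|\omega|=j}\sqrt{p_{k_0}/p_{k_j}}\;\|\xi B_\omega^\top\|_2^2 .
\]
The matrices $M^{(j)}$ are block-diagonal, and $\limsup a_j/r\le C\ks^j$ with $C$ independent of $j$.

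\emph{Step 3: its value.} Lemma \ref{wicklem}(i), with $Z=I$ and with $Z=S$, gives
\begin{gather*}
\E\|M^{(j)}\|_2^2=a_j+o(r),\qquad
\E\sum_{k\ne\ell}\sqrt{p_\ell/p_k}\,\|M^{(j)}_kB_{k\ell}\|_2^2=a_{j+1}+o(r),\\
\E\langle S,M^{(j)}BM^{(j)\top}\rangle=\mathbf 1_{j=0}\langle\xi,\cK\xi\rangle+o(r).
\end{gather*}
The corresponding cross terms between different $j$ vanish, by orthogonality of chaoses. The block-diagonal part of $WM^{(j)}B$ has components in the chaoses $j\pm1$ only, and the upper one is $M^{(j+1)}$. Hence $\E\langle W,M^{(i)}BM^{(j)\top}\rangle$ vanishes unless $|i-j|=1$, and equals $a_{j+1}+o(r)$ for $i=j+1$. With $M=\sum_{j=0}^dt^jM^{(j)}$ the sums telescope:
\[
\E J_{S+W}(M,tB)=t\langle\xi,\cK\xi\rangle-a_0-t^{2d+2}a_{d+1}+o(r).
\]
For a large fixed $d$ this is at least $cr$. Finally $\|M\|\le C(1+\|W\|)^d$, and $J$ is homogeneous of degree two in $M$. Dividing $M$ by a constant makes it admissible outside an event of probability $e^{-cp}$. Thus $\E J^*_{S+W}\ge c'r$.
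\end{proof}

\subsection{A polynomial-time estimator}

Fix $d$. For $|\omega|=d$ let $a_\omega=\lim r^{-1}\tr(S_\omega S)$, so that $a_\omega=a_{\bar\omega}$ and $|a|^2$ is the sum of $t_\omega^2$ over the closed paths of length $d+1$. Put
\[
f(y)=\sum_{|\omega|=d}a_\omega H_\omega(y),\qquad \tau=C_0(d+2)|a|+1 .
\]
Let $\widehat S$ be obtained by soft-thresholding the eigenvalues of $f(Y)$ at level $\tau$. We replace it by $0$ if its Hilbert--Schmidt norm exceeds $C_1\sqrt r$. This estimator depends on finitely many of the numbers $t_\omega$, which in a model are explicit functions of $b$. It is related to the self-avoiding walk estimators of Hopkins and Steurer (2017).

\begin{theorem}\label{compup}
If $\kc>1$, there are constants $d$ and $C_1$ for which $\widehat S$ satisfies (\ref{goal}). Thus $T$ is weakly recovered in polynomial time.
\end{theorem}

\begin{proof}
Along a sequence of values of $d$, the norm $|a|$ grows exponentially. We may therefore fix $d$ with $|a|^2\ge Kh\beta(\tau+1)+1$. By Lemmas \ref{couple} and \ref{wicklem}(ii) and by (\ref{wick}), for $C_1$ large enough we have, with probability tending to one,
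\[
\|f(Y)-f(S+W)\|\le1,\qquad\|f(W)\|\le\tau-1,\qquad\|f(S+W)-f(W)\|_2\le C_1\sqrt r .
\]
Soft-thresholding subtracts from $f(Y)$ its Hilbert--Schmidt projection onto the ball $\{\|\cdot\|\le\tau\}$. On the event above, $f(Y)$ is within distance $C_1\sqrt r$ of this ball, so the replacement by $0$ does not occur. Since $\|S\|_1\le Kh\beta r$, we get on the same event
\[
\langle\widehat S,S\rangle\ge\langle f(S+W),S\rangle-(\tau+1)Kh\beta r .
\]
By (\ref{wick}), $r^{-1}\langle f(S+W),S\rangle$ is bounded in $L^2$ and its mean tends to $|a|^2$. Hence $\liminf r^{-1}\E\langle\widehat S,S\rangle\ge1$.
\end{proof}

\begin{remark}
Consider the example of the introduction, that is, Theorem \ref{rates}(ii) with equal weights and $p_k=m$. By the strong convergence recalled below, $\|S\|\le2\sqrt{(K-2)\lambda}+o_P(1)$. Suppose that $4(K-2)\lambda<K-1$, and take $Z=(\sqrt{K-1}\,I-S)^{-1}$. Given $S$, we have $\E[WZW]=\sqrt{K-1}\,I+o(1)$. Then (\ref{lehner}) yields $\lambda_{\max}(Y)\le2\sqrt{K-1}+o_P(1)$, which is the limit under mutual non-correlation. This proves the statement made in the introduction about the classical analysis.
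\end{remark}

\section{Lower bounds below the thresholds}

From now on $T$ is drawn from a model in the sense of Definition \ref{model}. We use the following strong convergence theorem of Chen, Garza-Vargas and van Handel (2024). For each $\varepsilon>0$,
\[
P\big(\|Q(O_1,\dots,O_g)\|>(1+\varepsilon)\|Q(u_1,\dots,u_g)\|\big)\to0\qquad(r\to\infty),
\]
uniformly over noncommutative $*$-polynomials $Q$ of bounded degree with matrix coefficients of size $O(r)$. Here the generators $u_i$ act on $\ell^2(\F)$.

\begin{lemma}\label{norms}
(i) $\|\cK(B,B)\|\le\ks+o_P(1)$.

(ii) If $B'$ is an independent copy of $B$ and $\varrho>\kc$, then $P(\|\cK(B,B')\|>\varrho)\le e^{-cr}$ for large $r$.
\end{lemma}

\begin{proof}
(i) The map $\cK=\cK(B,B)$ is self-adjoint and completely positive, so $\|\cK\|^d\le\|\cK^dI\|$. The matrix $\cK^dI$ is a fixed polynomial of degree $O(d)$ in the $O_i$. By Haagerup (1979), an element of $\mathbb R[\F]$ supported on words of length at most $L$ has operator norm at most $(L+1)^{3/2}$ times its $\ell^2$ norm. With Theorem \ref{rates}(i), this gives $\|\cK^dI\|\le Cd^{3/2}\ks^d+o_P(1)$. Now let $d\to\infty$.

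(ii) Apply strong convergence to $B'$ conditionally on $B$. This bounds the norm by $\|(B_{k\ell}\otimes b_{k\ell})\|+o_P(1)$. The reduced $C^*$-algebra of $\F$ is exact, and strong convergence persists with coefficients in an exact algebra (Haagerup and Thorbj\o rnsen (2005), Section 9). So the last norm is at most $\kc+o_P(1)$, by Theorem \ref{rates}(i). Finally, $\|\cK(B,B')\|$ is $C$-Lipschitz in the Haar matrices for $\|\cdot\|_2$. Concentration of measure on each of the finitely many components of $\mathrm O(r)^{2g}$ gives the exponential bound.
\end{proof}

\subsection{Arbitrary estimators}

The next proof is a second moment argument in the manner of Banks et al.\ (2018).

\begin{theorem}\label{statlow}
If $\ks<1$, then $\Corr(f)\to0$ for every sequence of estimators $f$.
\end{theorem}

\begin{proof}
The polar decompositions of the $A_k$ give $S=U\widetilde BU^\top$. Here the blocks $U_k$ are independent uniform isometries, independent of $\widetilde B$, and $\|\widetilde B-B\|\to0$. By Lemma \ref{norms}(i), we may condition on a value of $\widetilde B$ with $\|\cK(\widetilde B,\widetilde B)\|\le1-4\delta$, for some fixed $\delta>0$.

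Let $U'$ be a draw from the posterior law of $U$, let $T'$ be the corresponding operator, and put $Q=(\sqrt{p_k}\,U_k^\top U_k')_{k\le K}$. Then
\[
n\langle T,T'\rangle=\langle Q,\cK(\widetilde B,\widetilde B)Q\rangle,\qquad \|Q\|_2^2\le Cpr,\qquad n\E\|T\|_2^2\ge cpr .
\]
The mean squared norm of the posterior mean of $T$ is $\E\langle T,T'\rangle$. By the Cauchy--Schwarz inequality, it suffices to prove that $P(\|Q\|_2^2>\varepsilon pr)\to0$ for each $\varepsilon>0$.

Let $L_U$ be the likelihood ratio of the sample with respect to its law $P_0$ under $T=0$, and let $\bar L$ be its average over $U$. The sample, $U$ and $U'$ have joint density $L_UL_{U'}/\bar L$ with respect to the product of $P_0$ and two uniform laws. Since $P(\bar L<1/p)\le1/p$,
\begin{equation}\label{second}
P(\|Q\|_2^2>\varepsilon pr)\le\frac1p+p\,\E'\Big[\E_0(L_UL_{U'})\,\mathbf 1\{\|Q\|_2^2>\varepsilon pr\}\Big],
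\end{equation}
where $U$ and $U'$ are independent under $\E'$. A Gaussian integral gives $\E_0(L_UL_{U'})=\det(I-TT')^{-n/2}$. Since $n\|TT'\|_2^2\le C(p/n)\|Q\|_2^2$, for large $n$ its logarithm is at most
\[
\frac n2\langle T,T'\rangle+n\|TT'\|_2^2\le\frac{1-3\delta}2\|Q\|_2^2 .
\]
A standard Gaussian $p_k\times q$ matrix has conditional mean $(1+o(1))\sqrt{p_k}\,U_k$ given its polar factor $U_k$. By Jensen's inequality, $\E'\exp((1-2\delta)\|Q\|_2^2/2)\le\delta^{-Kq^2/2}$ for large $n$. The last term of (\ref{second}) is thus at most $p\exp(Cr^2-\delta\varepsilon pr/2)$, which tends to zero.
\end{proof}

\subsection{Cumulants of traces}

The low-degree bound requires all joint cumulants of the variables $\tr B_\omega$, with the exact exponential rate in the lengths of the paths. We begin with their order for fixed words. This is a standard feature of the topological expansion, which we derive from a loop equation of the type used by Chatterjee (2019).

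\begin{lemma}\label{order}
For fixed words $w_1,\dots,w_j$ in the $O_i$ and their inverses, $\cum(\tr w_1,\dots,\tr w_j)=O(r^{2-j})$.
\end{lemma}

\begin{proof}
Let $\chi(w_1,\dots,w_j)$ be $r^{j-2}$ times this cumulant. If one of the words is trivial, then $\chi$ equals $1$ for $j=1$ and $0$ for $j\ge2$. Otherwise we may assume that $w_1$ is cyclically reduced and, after rotation and transposition, that it begins with one of the matrices $O=O_i$.

Put $J=\{2,\dots,j\}$ and $F=\exp\sum_{i\in J}s_i\tr w_i$. For an elementary antisymmetric matrix $E=e_ae_b^\top-e_be_a^\top$, the expectation of $\tr(Ew_1)F$ is unchanged under $O\mapsto e^{tE}O$. Differentiation at $t=0$ inserts $E$ before each $O$ and $-E$ after each $O^{-1}$. Sum over $a<b$, using
\[
\sum_E\tr(EvEv')=\tr(v^\top v')-\tr v\,\tr v',\qquad\sum_E\tr(Ev)\tr(Ev')=\tr(v^\top v')-\tr(vv').
\]
Then divide by $\E F$ and take the coefficient of $s_2\cdots s_j$. The result is
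\begin{align*}
\Big(1-\frac1r\Big)\chi(w_1,w_J)={}&\sum\pm\Big[\frac{\chi(v^{-1}v',w_J)}r-\frac{\chi(v,v',w_J)}{r^2}-\sum_{I\subset J}\chi(v,w_I)\,\chi(v',w_{J\setminus I})\Big]\\
&+\sum\pm\,\chi(w_1\widetilde w_i,w_{J\setminus\{i\}}).
\end{align*}
The first sum runs over some factorizations $w_1=vv'$ into nonempty words. In the second, $\widetilde w_i$ is a rotation of $w_i^{\pm1}$.

We argue by induction on the total length $L$. Let $M_j$ be the maximum of $|\chi|$ over $j$-tuples of nontrivial words of total length at most $L$, with $M_0=M_{L+1}=0$. Both factors in each product involve a total length less than $L$, and so are bounded. Hence $M_j\le C(1+M_{j-1})+C(M_j+M_{j+1})/r$. Iterating over $j\le L$ gives $\max_jM_j\le C'(1+\max_jM_j/r)$, which proves the claim.
\end{proof}

For integers $d_1,\dots,d_j\ge2$ with sum $d$, define
\[
\Psi_{d_1,\dots,d_j}(r)=\sum_{\omega_1,\dots,\omega_j}\cum(\tr B_{\omega_1},\dots,\tr B_{\omega_j})^2,
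\]
where $\omega_i$ runs over the closed paths of length $d_i$. Lemma \ref{order} gives the right power of $r$, but no control in $d$. Lemma \ref{norms} will give the right rate in $d$, but the wrong power of $r$. We combine the two by interpolation in $1/r$, adapting the polynomial method of Chen, Garza-Vargas, Tropp and van Handel (2024).

\begin{lemma}\label{psi}
Let $\varrho>\kc$. There is a constant $C$ such that, for all large $r$ and all $d_1,\dots,d_j$ with $d\le r^{1/20}$,
\[
\Psi_{d_1,\dots,d_j}(r)\le Cr^2\varrho^d\,(Cd^{36}/r^2)^{j-1}.
\]
\end{lemma}

\begin{proof}
We regard $\Psi=\Psi_{d_1,\dots,d_j}$ as a function of the size $s$ of the Haar matrices. Constants in this proof depend only on $b$ and $\varrho$.

\emph{Step 1: a crude bound.} The cumulant is a combination, over the partitions $\pi$ of $\{1,\dots,j\}$, of the products $\prod_{I\in\pi}\E\prod_{i\in I}\tr B_{\omega_i}$. The absolute values of the coefficients sum to at most $j^j$. With $\cK=\cK(B,B')$, formula (\ref{Kmom}) and H\"older's inequality give
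\[
\sum_{\omega_1,\dots,\omega_j}\ \prod_{I\in\pi}\Big(\E\prod_{i\in I}\tr B_{\omega_i}\Big)^2=\prod_{I\in\pi}\E\prod_{i\in I}\tr\cK^{d_i}\le(Kh^2s^2)^j\,\E\|\cK\|^d .
\]
Since $\|\cK\|\le C$ always, Lemma \ref{norms}(ii) shows that $\E\|\cK\|^d\le2\varrho^d$ for $s\ge Cd$. For such $s$,
\begin{equation}\label{crude}
s^{-2j}\Psi(s)\le R:=2(Kh^2j^2)^j\varrho^d .
\end{equation}

\emph{Step 2: rationality.} Each monomial above contains at most $L=O(d)$ entries of Haar matrices. For $s>L$, a moment of $2k\le L$ entries of one Haar matrix is given by the Weingarten formula. This involves the inverse of a Gram matrix whose eigenprojections do not depend on $s$, and whose eigenvalues are $\prod_{(a,a')\in\mu}(s+2a'-a-1)$ for the partitions $\mu$ of $k$ (Collins and Matsumoto (2009)). Hence $\Psi(s)\prod_{|i|\le L}(s+i)^L$ is a polynomial in $s$. Together with (\ref{crude}), this shows that
\[
\psi(u)=u^{2j}\,\Psi(1/u)\prod_{i=1}^L(1-i^2u^2)^L
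\]
is a polynomial in $u$, of degree at most $N=2j+L(2L+1)=O(d^2)$. By Lemma \ref{order}, it vanishes to order at least $4j-4$ at $u=0$.

\emph{Step 3: interpolation.} Choose an integer $s_0=O(d^4)$, with $s_0\ge4N^2$, beyond which (\ref{crude}) holds. Then $|\psi(1/s)|\le R$ for all integers $s\ge s_0$, and these points are $s_0^{-2}$-dense in $[0,1/s_0]$. Let $\|\psi\|_\infty$ be the maximum of $|\psi|$ on this interval. Markov's inequality for polynomials gives $\|\psi'\|_\infty\le2N^2s_0\|\psi\|_\infty$. Thus $\|\psi\|_\infty\le R+2N^2\|\psi\|_\infty/s_0$, and so $\|\psi\|_\infty\le2R$. Iterating Markov's inequality, we get $|\psi^{(i)}(0)|\le2R(2N^2s_0)^i$.

Now $2N^2s_0\le Cd^8\le r$, and Taylor's formula yields
\[
|\psi(1/r)|\le2eR\,(Cd^8/r)^{4j-4}.
\]
At $u=1/r$ the product in the definition of $\psi$ is at least $1-L^4/r^2\ge1/2$. The lemma follows, since $j^{2j}\le d^{4(j-1)}$.
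\end{proof}

\subsection{Polynomial estimators}

\begin{theorem}\label{complow}
Assume that $\kc<1$. There is a constant $C$ such that, for large $n$, every estimator $f$ whose entries are polynomials of degree at most $r^{1/20}$ in the observations satisfies
\[
\Corr(f)^2\le Cr/p .
\]
\end{theorem}

\begin{proof}
Let $D=\lfloor r^{1/20}\rfloor$. We may assume that $f$ is symmetric with zero diagonal blocks. Index the independent entries of such matrices by $e$, and put $x_e=\sqrt n\,T_e$, so that $\E\sum_ex_e^2\ge cpr$. Expand the cumulant generating function into homogeneous parts:
\[
\Lambda(z)=\log\E\exp\sum_ez_ex_e=\sum_{d\ge1}\Lambda_d(z).
\]
For a polynomial $P=\sum_\alpha P_\alpha z^\alpha$, put $\|P\|_*^2=\sum_\alpha\alpha!\,P_\alpha^2$. This equals $\E|P(z)|^2$ for independent standard complex Gaussian variables $z_e$. We shall twice use the identity
\begin{equation}\label{match}
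\sum_{\pi'}N^{\#(\pi,\pi')}=N(N+2)\cdots(N+2d-2)\le N^d(1+2d/N)^d .
\end{equation}
Here $\pi,\pi'$ are perfect matchings of $2d$ points, and $\#(\pi,\pi')$ is the number of cycles in their union.

\emph{Step 1: reduction to cumulants.} We adapt the argument of Schramm and Wein (2022) to a covariance model. Let $\eta=C\sqrt{p/n}$ be a bound on $\|T\|$. The $n\times p$ data matrix can be written $\mathbf X=\sqrt{1-\eta}\,\mathbf G+\boldsymbol\Xi$, where $\mathbf G$ is standard Gaussian and independent of $(T,\boldsymbol\Xi)$. Jensen's inequality and the Hermite expansion of $\E[f_e\mid\mathbf G]$ give
\[
\E f_e^2\ge\sum_\alpha\frac{(1-\eta)^{|\alpha|}}{\alpha!}\big(\E\,\partial^\alpha f_e(\mathbf X)\big)^2 .
\]
Let $\phi_e(y)=\E[x_ee^{\langle y,\mathbf X\rangle}]/\E e^{\langle y,\mathbf X\rangle}=\sum_\alpha\phi_{e,\alpha}y^\alpha$. Clearing the denominator and comparing Taylor coefficients shows that $\E[x_ef_e]=\sum_\alpha\phi_{e,\alpha}\E\,\partial^\alpha f_e(\mathbf X)$. By the Cauchy--Schwarz inequality,
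\begin{equation}\label{SW}
\Corr(f)^2\le\frac C{pr}\sum_e\sum_{|\alpha|\le D}(1-\eta)^{-|\alpha|}\alpha!\,\phi_{e,\alpha}^2 .
\end{equation}
Since $\E[e^{\langle y,\mathbf X\rangle}\mid T]=\exp(\|y\|_2^2/2+\sum_e(y^\top y)_eT_e)$, we have $\phi_e(y)=(\partial_e\Lambda)(y^\top y/\sqrt n)$.

Write a homogeneous polynomial of degree $d$ as $P(z)=\sum a_{i_1\dots i_{2d}}z_{i_1i_2}\cdots z_{i_{2d-1}i_{2d}}$. Here $z$ is a symmetric matrix, and the tensor $a$ is invariant under the group $\mathcal H_d$ of the $2^dd!$ permutations that preserve the matching $\pi_0=\{\{1,2\},\{3,4\},\dots\}$. Then $\|P\|_*^2=2^dd!\,|a|^2$. Wick's formula and (\ref{match}) give
\[
\|P(y^\top y/\sqrt n)\|_*^2=\sum_{\sigma\in\mathfrak S_{2d}}n^{\#(\pi_0,\sigma\pi_0)-d}\langle a,\sigma a\rangle\le(1+2d/n)^d\|P\|_*^2 .
\]
Moreover $\sum_e\|\partial_e\Lambda_d\|_*^2=d\|\Lambda_d\|_*^2$. Thus (\ref{SW}) becomes
\begin{equation}\label{reduced}
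\Corr(f)^2\le\frac C{pr}\sum_{d\le D}d\,(1+o(1))^d\,\|\Lambda_d\|_*^2 ,
\end{equation}
with $o(1)$ uniform in $d\le D$.

\emph{Step 2: removing the conditioning.} Without conditioning on $\mathcal E$, we have $\E x^{2\alpha}\le p^{C|\alpha|}$ for $|\alpha|\le D$. The conditioning therefore changes a moment of order $d\le D$ by at most $p^{Cd}e^{-c\sqrt p}$. A cumulant of order $d$ is a sum of at most $d^d$ signed products of moments, and $\Lambda_d$ has at most $p^{2d}$ coefficients. As $D\log p=o(\sqrt p)$, the conditioning changes $\|\Lambda_d\|_*$ by at most $e^{-c'\sqrt p}$. This is negligible in (\ref{reduced}), so from now on the $A_k$ are Gaussian.

\emph{Step 3: integrating out the loadings.} Given $B$, a Gaussian integral yields, for small $z$,
\[
\E\Big[\exp\sum_ez_ex_e\ \Big|\ B\Big]=\det\Big(I-\big((p_kp_\ell)^{-1/4}z_{k\ell}\otimes B_{k\ell}\big)\Big)^{-1/2}
=\exp\sum_{\omega\text{ closed}}\frac{\gamma_\omega(z)\tr B_\omega}{2|\omega|},
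\]
where $\gamma_\omega(z)=(p_{k_1}\cdots p_{k_{|\omega|}})^{-1/2}\tr z_\omega$. Averaging over $B$ and taking the logarithm, we find
\begin{gather*}
\Lambda_d=\sum_{j\ge1}\ \sum_{d_1+\dots+d_j=d}\frac{P_{d_1,\dots,d_j}}{j!\prod_i(2d_i)},\\
P_{d_1,\dots,d_j}=\sum_{|\omega_i|=d_i}\cum(\tr B_{\omega_1},\dots,\tr B_{\omega_j})\prod_i\gamma_{\omega_i}.
\end{gather*}

We compute $\|P_{d_1,\dots,d_j}\|_*^2$ by Wick's formula. The $d$ letters $z$ have $2d$ index positions, which the traces join in a perfect matching $\pi$. The contractions of $P_{d_1,\dots,d_j}$ with its conjugate are indexed by $\sigma\in\mathcal H_d$. A cycle of $\pi\cup\sigma\pi$ that lies in block $k$ and contains $i$ pairs of $\pi$ contributes $p_k^{1-i}\le m^{1-i}$. For given $\sigma$, the paths on either side determine those on the other. By the Cauchy--Schwarz inequality, the contribution of $\sigma$ is at most $m^{\#(\pi,\sigma\pi)-d}\,\Psi_{d_1,\dots,d_j}(r)$.

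The stabilizer of $\pi$ in $\mathcal H_d$ consists of the symmetries of $j$ polygons with $d_1,\dots,d_j$ sides. Its order is at most $j!\prod_i(2d_i)$. Hence, by (\ref{match}),
\[
\|P_{d_1,\dots,d_j}\|_*^2\le j!\prod_i(2d_i)\;(1+2d/m)^d\,\Psi_{d_1,\dots,d_j}(r).
\]

\emph{Step 4: summation.} Fix $\varrho\in(\kc,1)$. There are at most $d^{j-1}$ ways to write $d=d_1+\dots+d_j$. By Lemma \ref{psi}, for $d\le D$,
\[
\|\Lambda_d\|_*\le Cr\big(\varrho(1+2d/m)\big)^{d/2}\sum_{j\ge1}(Cd^{19}/r)^{j-1}\le Cr(\varrho+o(1))^{d/2}.
\]
The sum in (\ref{reduced}) is therefore $O(r^2)$, and the theorem follows.
\end{proof}

Combining Theorems \ref{rates}, \ref{statup}, \ref{compup}, \ref{statlow} and \ref{complow}, we obtain the phase diagram.

\begin{corollary}
Assume (\ref{regime}). For every model:

(i) if $\ks<1$, no estimator weakly recovers $T$;

(ii) if $\kc<1<\ks$, some estimator weakly recovers $T$, but no polynomial of degree at most $r^{1/20}$ does;

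(iii) if $\kc>1$, a polynomial-time estimator weakly recovers $T$.

\noindent There are models in case (ii) if and only if $K\ge3$. For the example of the introduction, case (ii) is the interval $1/(K-1)<\lambda<1/(2\sqrt{K-2})$.
\end{corollary}

\begin{proof}
Only the existence statement needs comment. Multiplying $b$ by $t>0$ multiplies both growth rates by $t^2$. So any model with $\kc<\ks$ can be rescaled into case (ii), and Theorem \ref{rates}(iii) applies.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.
\item Bandeira, A.S., Boedihardjo, M.T., van Handel, R. (2023). Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234.
\item Banks, J., Moore, C., Vershynin, R., Verzelen, N., Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory} 64.
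\item Bao, Z., Hu, J., Pan, G., Zhou, W. (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. \emph{Ann. Statist.} 47.
\item Bykhovskaya, A., Gorin, V. (2023). High-dimensional canonical correlation analysis. arXiv:2306.16393.
\item Chatterjee, S. (2019). Rigorous solution of strongly coupled $SO(N)$ lattice gauge theory in the large $N$ limit. \emph{Comm. Math. Phys.} 366.
\item Chen, C.-F., Garza-Vargas, J., Tropp, J.A., van Handel, R. (2024). A new approach to strong convergence. arXiv:2405.16026.
\item Chen, C.-F., Garza-Vargas, J., van Handel, R. (2024). A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593.
\item Collins, B., Matsumoto, S. (2009). On some properties of orthogonal Weingarten functions. \emph{J. Math. Phys.} 50.
\item Collins, B., \'Sniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264.
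\item Du, H., Hu, H., Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
\item Haagerup, U. (1979). An example of a non nuclear $C^*$-algebra, which has the metric approximation property. \emph{Invent. Math.} 50.
\item Haagerup, U., Thorbj\o rnsen, S. (1999). Random matrices and $K$-theory for exact $C^*$-algebras. \emph{Doc. Math.} 4.
\item Haagerup, U., Thorbj\o rnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. \emph{Ann. of Math.} 162.
\item Hopkins, S.B., Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. \emph{Proc. FOCS}.
\item Kesten, H. (1959). Symmetric random walks on groups. \emph{Trans. Amer. Math. Soc.} 92.
\item Kettenring, J.R. (1971). Canonical analysis of several sets of variables. \emph{Biometrika} 58.
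\item Lehner, F. (1999). Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121.
\item Lei, J., Zhang, A.R., Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. \emph{Ann. Statist.} 52.
\item Nkiet, G.M. (2017). Asymptotic theory of multiple-set linear canonical analysis. \emph{Math. Methods Statist.} 26.
\item Schramm, T., Wein, A.S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50.
\item Sohn, Y., Wein, A.S. (2025). Sharp phase transitions in estimation with low-degree polynomials. \emph{Proc. STOC}.
\item Yang, X., Sen, S., Lu, Y.M. (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.
\item Zhang, A., Xia, D. (2018). Tensor SVD: statistical and computational limits. \emph{IEEE Trans. Inform. Theory} 64.
\end{list}

\end{document}
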